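\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{mathtools,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{graphicx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

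\title{Byzantine Agreement in Dynamic Networks\\ with Linearly Many Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study almost-everywhere Byzantine agreement in sparse dynamic networks, where an adversary may replace the communication graph by a new expander in every round.
  Existing polynomial-time protocols for this setting tolerate about $\sqrt n$ Byzantine nodes out of $n$.
  We give a protocol that tolerates a constant fraction.
  If every graph has conductance at least $\phi$, it withstands $t\le c\phi n$ adaptive corruptions in the full-information model, and all but $O(t/\phi)$ honest nodes agree with high probability.
  Both bounds are optimal up to constants.
  For constant $\phi$, the protocol uses $O(\log n)$-bit messages and $\widetilde O(t\,n^{1+O(t/n)})$ rounds, and the adversary has to fix each graph only $O(\log n)$ rounds before it is used.
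  The main tool comes from decentralized online learning: sign corrections on the edges, analyzed through the domination of disagreement by graph total variation.
  We also show that, unlike in static networks, no deterministic protocol tolerates even a constant number of faults.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The classical theory of Byzantine agreement assumes that every two nodes share a link~\cite{psl}.
Each node starts with a bit, some nodes behave arbitrarily, and the honest nodes must decide on a common bit.
In peer-to-peer and mobile networks, however, a node has few neighbors, it does not know the rest of the graph, and its neighbors keep changing.
Much less is known about this dynamic setting.

To state the problem, consider $n$ nodes, of which at most $t$ are Byzantine, and a sequence of bounded-degree expanders $\cG_1,\cG_2,\ldots$ on these nodes.
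In round $r$, messages travel only along the edges of $\cG_r$.
Byzantine nodes can surround some honest nodes, so we cannot ask all honest nodes to agree.
Following Dwork et~al.~\cite{dppu}, we ask for \emph{almost-everywhere agreement}: all but $O(t)$ honest nodes output the same bit, and this bit is the common input whenever the honest inputs are unanimous.

Augustine, Pandurangan, and Robinson~\cite{apr} solved this problem for $t\le\sqrt n/\polylog n$.
Their protocol takes majorities of random samples, and it relies on fluctuations of order $\sqrt n$ to break ties.
With $n^{1/2+\Omega(1)}$ Byzantine nodes, this rule can need exponentially many rounds.
Augustine, Dufoulon, and Pandurangan~\cite[Section~1.3]{adp} describe the resulting open problem, which is to tolerate many more faults in polynomial time with only local knowledge.
They solve it on \emph{static} expanders for $t=o(n/\log n)$ by recording random walks and reusing them as communication paths.
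Such paths disappear when the graph changes, and to our knowledge $\sqrt n/\polylog n$ has remained the best tolerance in dynamic networks.
In this work, we raise it to $\Omega(n)$.

Our starting point is a reduction of Ortega and Jafarkhani~\cite{oj} for decentralized online learning.
There, each edge applies opposite corrections of a fixed size to its endpoints, according to the sign of their difference.
The corrections add up to the graph total variation, which dominates the disagreement between all pairs of nodes whenever the cuts of the graph are large enough.
That work has a fixed graph and no faults, but the idea suits our problem for two reasons.
It involves only the graph of the current round, and every edge enters it linearly, so a small fraction of bad edges causes a small additive error.
We use it once to estimate the fraction of nodes that hold each bit, and once more to analyze the mechanism that breaks ties.

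Our contributions are the following:
\begin{enumerate}
  \item \textbf{Linear tolerance in dynamic networks.}
        On any sequence of graphs with conductance $\phi$, we tolerate $t\le c\phi n$ adaptively corrupted nodes and give up $O(t/\phi)$ honest nodes (Theorem~\ref{thm:main}).
        For constant $\phi$, the number of rounds and the local computation are polynomial.
        The protocol uses no cryptography, private channels, or shared randomness.
  \item \textbf{Breaking ties without routing.}
        We replace the usual common coin by a rare \emph{alarm}, whose traffic each pair of neighbors pays for in advance.
        The adversary can forge alarms and suppress true ones, but only in a minority of the phases.
        This holds even when almost every random walk that is long enough to mix meets a Byzantine node.
  \item \textbf{Matching limitations.}
        We show that randomization is necessary already for $36$ faults, and that the dependence of the tolerance and the loss on $\phi$ cannot be improved.
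\end{enumerate}

The protocols of~\cite{apr} remain preferable for very few faults.
They take polylogarithmically many rounds, they allow the whole population to be gradually replaced, and one of them handles graphs that are chosen with no delay.
We do not obtain these three properties.

\paragraph*{Organization}
Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:model} gives the model.
Section~\ref{sec:protocol} builds the protocol and proves the main theorem.
Section~\ref{sec:instance} specializes it to bounded-degree expanders.
The counterexamples in Section~\ref{sec:counterexamples} show which parts of the result are unavoidable.
Section~\ref{sec:extensions} adds link outages and transient nodes, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Related Work}\label{sec:literature}

\subsection{Almost-everywhere agreement}

Dwork et~al.~\cite{dppu} introduced the problem and tolerated $O(n/\log n)$ faults on suitable networks of bounded degree.
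Upfal~\cite{upfal} reached a linear number of faults on strong expanders with a deterministic protocol that needs exponential local computation.
King et~al.~\cite{kssv} gave scalable protocols on networks of polylogarithmic degree, and Bafna and Minzer~\cite{bm} constructed constant-degree networks with efficient protocols for a constant fraction of faults.
All these protocols route messages through a fixed graph that every node knows.

For a static expander that the nodes do not know, Augustine et~al.~\cite{adp} tolerate $o(n/\log n)$ static faults in $\widetilde O(n^2)$ rounds, and $o(n/\log^2n)$ in $\widetilde O(n)$ rounds.
They observe that most random walks are corrupted beyond $n/\log n$ faults, and they conjecture that this is a limit for all protocols with local knowledge.
Our theorem passes this limit in the more general dynamic model.

The closest work is~\cite{apr}, which treats adversarially changing expanders.
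A later paper elects a leader in such networks, also with fewer than $\sqrt n$ faults~\cite{apr-leader}.
A constant fraction of faults can be handled under churn when the nodes build the overlay themselves~\cite{ghk}, whereas here they have no control over their links.
Adversaries that act with a delay appear in~\cite{rss}.
Against a linear number of adaptive faults, polynomially many rounds are needed even in complete networks~\cite{bb}.

\subsection{Total variation and limited influence}

The equivalence between cut inequalities and total variation inequalities is classical~\cite{tillich}, and we use the all-pairs form from~\cite{oj}.
Ben-Ameur et~al.~\cite{bbj} showed that sign updates limit the influence of stubborn nodes on average consensus.
Sign and clipping rules are also used in Byzantine-robust optimization, on fixed and time-varying graphs~\cite{pll,hkj}.
These works bound the error of real-valued iterates and do not produce a common decision.
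Our averaging step belongs to this family.

Three further ingredients are borrowed.
Breaking ties with a coin that is tossed after the tally is Rabin's scheme~\cite{rabin}.
Our accounts are token buckets~\cite{turner}, and honest nodes also limit the rate of Byzantine traffic in~\cite{adp}.
The entropy of a random walk serves as a potential over a sequence of graphs in the cut-matching game~\cite{kkov}.

\section{Problem setup}\label{sec:model}

Let $V$ be a set of $n$ nodes with distinct identifiers.
Time proceeds in synchronous rounds.
In round $r$, each node learns the identifiers of its neighbors in a simple undirected graph $\cG_r=(V,E_r)$ and exchanges one message with each of them.
For $U\subseteq V$, let $\delta_r(U)$ be the set of edges of $E_r$ with exactly one endpoint in $U$.

\begin{assumption}[Expansion in every round]\label{ass:expansion}
  There are known parameters $d$ and $\phi\in(0,1]$ such that every $\cG_r$ has maximum degree at most $d$ and
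  \begin{equation*}
    \abs{\delta_r(U)}\ge\phi d\min\{\abs U,n-\abs U\}
    \qquad\text{for all }U\subseteq V.
  \end{equation*}
\end{assumption}
For regular graphs, this says that the conductance is at least $\phi$.
Consecutive graphs need not share any edge.
The nodes also know $n$, a bound $t$ on the number of faults, and a bound $D$ on the number of distinct neighbors that a node has during the execution.
The value $D=n$ is always valid.

\begin{assumption}[Adversary with topology delay $L$]\label{ass:adversary}
  The adversary has unlimited computational power and sees all states, messages, and coin tosses as soon as they exist.
  It may corrupt up to $t$ nodes at times of its choice, and it then controls their messages.
  It also chooses the graphs, but it must fix $\cG_r$ by the end of round $r-L$, or before the execution if $r\le L$.
\end{assumption}
The delay restricts only the graphs.
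A sequence of graphs that is fixed in advance satisfies it for every $L$.

We write $B$ for the set of nodes that are corrupted by the end of the execution, and we let
\begin{equation*}
  H\coloneqq V\setminus B,
  \qquad
  m\coloneqq\abs H,
  \qquad
  \eps\coloneqq t/n.
\end{equation*}
In each round, at most $dt$ edges have an endpoint in $B$.

\begin{definition}[Almost-everywhere agreement]\label{def:agreement}
  Each node has an input bit and produces an output bit.
  An execution reaches \emph{agreement with loss $X$} if there is a bit $s$ such that at most $X$ nodes of $H$ do not output $s$, and $s$ is the common input whenever all nodes of $H$ have the same input.
\end{definition}

In the analysis of our protocol, we assume that
\begin{equation}
  1\le t\le10^{-6}\phi n.
  \label{eq:tolerance}
\end{equation}
We have not tried to optimize any constant.
All our messages encode numbers in $[0,1]$, and a missing or malformed message is ignored.

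\section{The agreement protocol}\label{sec:protocol}

The protocol runs in phases.
In each phase, the nodes first estimate the fraction of ones, and then round this estimate to a new bit.
A fixed rounding threshold would let the adversary keep the estimates on both sides of it.
We therefore use two thresholds, and a random alarm selects between them.
We begin with the inequality behind both steps, then treat the estimate and the alarm separately, and finally combine them.

\subsection{Total variation and cut domination}

For a set of edges $F$ and a vector $x\in\R^V$, let
\begin{equation*}
  \TV_F(x)\coloneqq\sum_{\{v,w\}\in F}\abs{x_v-x_w}.
\end{equation*}
The next lemma is the cut domination of~\cite{oj}, with some edges removed.
We repeat the short proof.

\begin{lemma}[Cut domination with missing edges]\label{lem:cut}
  Under Assumption~\ref{ass:expansion}, every $F\subseteq E_r$ and every $x\in\R^V$ with mean $\bar x$ satisfy
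  \begin{equation*}
    \TV_{E_r\setminus F}(x)
    \ge\frac{\phi d}2\norm{x-\bar x\one}_1-\TV_F(x).
  \end{equation*}
\end{lemma}
\begin{IEEEproof}
  Let $U_\tau=\{v:x_v>\tau\}$.
  The set of levels $\tau$ at which $U_\tau$ separates $v$ from $w$ has measure $\abs{x_v-x_w}$.
  Since $\min\{k,n-k\}\ge k(n-k)/n$,
  \begin{align*}
    \TV_{E_r}(x)
     & =\int\abs{\delta_r(U_\tau)}\,\mathrm d\tau
    \ge\frac{\phi d}n\int\abs{U_\tau}(n-\abs{U_\tau})\,\mathrm d\tau \\
     & =\frac{\phi d}{2n}\sum_{v,w\in V}\abs{x_v-x_w}
    \ge\frac{\phi d}2\sum_{v\in V}\abs{x_v-\bar x}.
  \end{align*}
  Subtracting $\TV_F(x)$ gives the claim.
\end{IEEEproof}

\subsection{Sign averaging}

Fix an accuracy $\alpha\in[\eps/\phi,10^{-6}]$, and let
\begin{equation*}
  \eta\coloneqq\alpha\phi,
  \qquad
  T\coloneqq\left\lceil\frac{\ln(1/\alpha)}{\eta\phi}\right\rceil.
\end{equation*}
Let $\sigma(z)=\sgn(z)$ if $\abs z\ge\eta$, and $\sigma(z)=0$ otherwise.
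In the procedure $\textsc{Average}_\alpha$, Node $v$ initializes $x_v$ to its current bit.
For $T$ rounds, it sends $x_v$ to its neighbors and updates
\begin{equation}
  x_v\gets x_v+c_v,
  \qquad
  c_v\coloneqq\frac\eta d\sum_w\sigma(\widetilde x_w-x_v),
  \label{eq:sign-update}
\end{equation}
where $\widetilde x_w$ is the value received from neighbor $w$.
The new value is a convex combination of $x_v$ and the received values, so it stays in $[0,1]$.
It differs from the initial bit by an integer multiple of $\eta/d$, so $O(\log n)$ bits describe it.

\begin{lemma}[Estimating the fraction of ones]\label{lem:average}
  Let $p$ be the fraction of nodes of $H$ that start $\textsc{Average}_\alpha$ with bit $1$.
  In every execution, all but at most $16000\alpha m$ nodes of $H$ finish with $\abs{x_v-p}\le1/20$.
\end{lemma}
\begin{IEEEproof}
  Consider one round.
  Let $\bar x$ and $\Phi$ be the mean and the variance of $(x_v)_{v\in H}$, and let $E'$ be the set of edges inside $H$.
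  Extend $x$ to $B$ by the value $\bar x$ and apply Lemma~\ref{lem:cut}, with $F$ the set of edges that meet $B$.
  All differences are at most one, so
  \begin{equation}
    \TV_{E'}(x)\ge\frac{\phi d}2m\Phi-dt.
    \label{eq:honest-tv}
  \end{equation}
  An edge of $E'$ applies opposite corrections to its endpoints, and $z\sigma(z)\ge\abs z-\eta$.
  Each of the at most $dt$ other edges applies a correction of size at most $\eta/d$.
  Using $\abs{E'}\le dm/2$, we get
  \begin{align*}
    \sum_{v\in H}c_v(x_v-\bar x)
     & \le-\frac\eta d\TV_{E'}(x)+\frac{\eta^2m}2+\eta t \\
     & \le-\frac{\eta\phi}2m\Phi+\frac{\eta^2m}2+2\eta t.
  \end{align*}
  The new variance $\Phi'$ is at most the mean of $(x_v+c_v-\bar x)^2$, and $\abs{c_v}\le\eta$.
  Hence,
  \begin{align}
    \Phi'
     & \le(1-\eta\phi)\Phi+2\eta^2+4\eta t/m\notag \\
     & \le(1-\eta\phi)\Phi+2\eta^2+7\eta\eps.
    \label{eq:variance}
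  \end{align}
  The last two terms sum to at most $9\alpha\eta\phi$.
  After $T$ rounds, the variance is therefore at most $e^{-T\eta\phi}+9\alpha\le10\alpha$.

  Only edges that meet $B$ change the mean, by at most $\eta t/m\le2\eta\eps$ per round.
  The total change is at most $2T\eta\eps\le4\alpha\ln(1/\alpha)\le1/40$.
  By Chebyshev's inequality, at most $1600\cdot10\alpha m$ nodes finish farther than $1/40$ from the final mean.
\end{IEEEproof}

\subsection{The prepaid alarm}

An alarm is a unit of mass that a node releases with small probability.
The mass diffuses for $L$ rounds, which we call \emph{steps}, and a node \emph{hears} the alarm if it ends with mass at least $\theta$.
We use the parameters
\begin{equation}
  \begin{aligned}
    L      & \coloneqq\left\lceil320000\,\phi^{-2}\ln n\right\rceil, &
    \gamma & \coloneqq12800\,\eps/\phi,                                \\
    A      & \coloneqq\left\lceil e^{3\gamma L}\right\rceil,         &
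    \theta & \coloneqq1/(4An),                                         \\
    q      & \coloneqq1/(480A),                                      &
    \rho   & \coloneqq q/(tL),                                         \\
    K      & \coloneqq\left\lceil3\gamma nDL/q\right\rceil.
  \end{aligned}
  \label{eq:parameters}
\end{equation}
Here $\gamma\le1/2$ is a decay rate, $A$ bounds the attenuation of an alarm, $q$ is the expected number of releases in a phase, and $K$ is the number of phases.

Node $v$ keeps a balance $b_{v,w,j}$ for each identifier $w$ and each step $j$.
Balances start at zero and carry over from one phase to the next.
Each message from $w$ in step $j$ earns the amount $\rho$, and an exchange of mass takes place only if the balance can pay for it.
Algorithm~\ref{alg:alarm} gives the details.

\begin{algorithm}[t]
  \caption{\textsc{Alarm} at node $v$}\label{alg:alarm}
  \begin{algorithmic}[1]
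    \State Toss a coin: $y_v\gets1$ with probability $q/n$, else $y_v\gets0$
    \For{$j=1,\ldots,L$}
    \State Send $y_v$ to all neighbors, and set $z\gets y_v$
    \For{each received value $\widetilde y_w$, in turn}
    \If{$b_{v,w,j}\ge2$}\Comment{the edge is open}
    \State $z\gets z+(\widetilde y_w-y_v)/(2d)$
    \State $b_{v,w,j}\gets b_{v,w,j}-(y_v+\widetilde y_w)$
    \EndIf
    \State $b_{v,w,j}\gets b_{v,w,j}+\rho$
    \EndFor
    \State $y_v\gets(1-\gamma)z$, rounded down to a multiple of $\theta/L$
    \EndFor
    \State \Return whether $y_v\ge\theta$
  \end{algorithmic}
\end{algorithm}

All masses stay in $[0,1]$, so balances never become negative.
Two honest nodes $v,w$ always have $b_{v,w,j}=b_{w,v,j}$.
Thus, they agree on whether their edge is \emph{open} or \emph{closed}.

\begin{definition}[Clear and noisy phases]\label{def:phases}
  Consider the moment just before the coins of a phase are tossed.
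  An edge of step $j$ is \emph{blocked} if one of its endpoints is corrupted at this moment, or if its balance for step $j$ is less than $2$.
  The phase is \emph{clear} if its $L$ steps have at most $\phi dnL/800$ blocked edges in total.
  The phase is \emph{noisy} if more than $m/5$ nodes of $H$ hear the alarm.
\end{definition}

A balance for step $j$ changes only in step $j$, and the graphs of all $L$ steps are fixed before the coins by Assumption~\ref{ass:adversary}.
The blocked edges are therefore determined before the coins.
This is our only use of the topology delay.

We first show that the adversary can rarely forge an alarm or close many edges.

\begin{lemma}[Accounting]\label{lem:accounting}
  Consider an execution of $K$ phases in which the nodes of $H$ release at most $2qK$ alarms.
  Then at most $K/4$ phases are noisy, and at most $K/4$ phases are not clear.
\end{lemma}
\begin{IEEEproof}
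  In one phase, let $Y_j$ be the total mass on $H$ after step $j$.
  Let $I_j$ be the sum of the values that nodes of $H$ accept from $B$ on open edges in step $j$, divided by $2d$.
  Exchanges inside $H$ preserve the total mass, so $Y_j\le(1-\gamma)(Y_{j-1}+I_j)$.
  It follows that
  \begin{equation}
    \max\Bigl\{Y_L,\ \gamma\sum_{j=0}^{L-1}Y_j\Bigr\}
    \le Y_0+\sum_{j=1}^LI_j.
    \label{eq:mass}
  \end{equation}
  Let $J$ be the sum of the right-hand side over all phases.
  An account never pays more than it has earned, and $H$ receives at most $dtKL$ alarm messages from $B$.
  Therefore,
  \begin{equation*}
    J\le2qK+\frac{\rho\,dtKL}{2d}=\frac52qK.
  \end{equation*}
  A noisy phase has $Y_L\ge\theta m/5\ge\theta n/10=12q$.
  By~\eqref{eq:mass}, there are at most $J/(12q)\le K/4$ noisy phases.

  Next, consider the account of a pair $\{v,w\}\subseteq H$ for step $j$, and let $S$ be the total amount that it pays.
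  If the edge is closed at the $i$th meeting of this pair in step $j$, then $\rho(i-1)-S<2$.
  The number of closed meetings is thus at most $(S+2)/\rho+1\le(S+3)/\rho$.
  At most $nDL/2$ such accounts are ever used.
  Together they pay at most $dY_{j-1}$ in step $j$ of a phase, and hence at most $dJ/\gamma$ overall by~\eqref{eq:mass}.
  Using~\eqref{eq:parameters}, the total number of closed edges inside $H$ is at most
  \begin{equation*}
    \frac{dJ}{\gamma\rho}+\frac{3nDL}{2\rho}
    \le\frac{5dtKL}{2\gamma}+\frac{tKL}{2\gamma}
    \le\frac{3dtKL}\gamma.
  \end{equation*}
  Every other blocked edge meets $B$.
  The total number of blocked edges is then at most
  \begin{equation}
    \frac{3dtKL}\gamma+dtKL
    \le\frac{4dtKL}\gamma
    =\frac K4\cdot\frac{\phi dnL}{800},
    \label{eq:blocked}
  \end{equation}
  which proves the second claim.
\end{IEEEproof}

We now show that a true alarm is usually heard in a clear phase.
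The unblocked edges of a step need not form a connected graph, so they have no useful spectral gap.
Lemma~\ref{lem:cut} still applies, and its error term can be bounded linearly in the mass.
We can therefore average the error over the node that releases the alarm.

Call a phase \emph{interrupted} if a node is corrupted between its coin tosses and the end of its last step.

\begin{lemma}[Spreading]\label{lem:spreading}
  In a clear phase, there is a set of at least $n/2$ honest nodes, determined before the coins, with the following property.
  If one of them releases an alarm and the phase is not interrupted, then at least $9n/10$ nodes that are honest in this phase hear the alarm.
\end{lemma}
\begin{IEEEproof}
  Let $F_j$ and $O_j$ be the sets of blocked and unblocked edges of step $j$.
  Let $P_j$ be the symmetric stochastic matrix whose off-diagonal entries are $1/(2d)$ on $O_j$ and zero elsewhere.
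  Its diagonal entries are at least $1/2$.
  Let $X_0,\ldots,X_L$ be the Markov chain with these transition matrices and $X_0$ uniform on $V$.
  Every $X_j$ is then uniform.
  Let $\mu_j^u$ be the law of $X_j$ given $X_0=u$, and let
  \begin{equation*}
    \Delta_j\coloneqq\frac1n\sum_{u\in V}\norm{\mu_j^u-\one/n}_1.
  \end{equation*}
  Since the matrices are doubly stochastic, $\Delta_j$ does not increase with $j$.

  \emph{Mixing.}
  Write $P=P_j$, $\mu=\mu_{j-1}^u$, and $\mu'=\mu_j^u$, and let $\Ent$ denote Shannon entropy in nats.
  We have
  \begin{equation*}
    \Ent(\mu')-\Ent(\mu)=\sum_{v,w}\mu_vP_{vw}\ln\frac{\mu_v}{\mu'_w}.
  \end{equation*}
  This is the relative entropy between the probability distributions $(\mu_vP_{vw})_{v,w}$ and $(\mu'_wP_{vw})_{v,w}$.
  By Pinsker's inequality, it is at least half the square of their $\ell_1$ distance.
  Since $P_{ww}\ge\sum_{v\ne w}P_{vw}$, that distance satisfies
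  \begin{align*}
     & \sum_{v,w}P_{vw}\abs{\mu_v-\mu'_w}                                          \\
     & \quad\ge\sum_{v\ne w}P_{vw}\bigl(\abs{\mu_v-\mu'_w}+\abs{\mu_w-\mu'_w}\bigr)
    \ge\frac{\TV_{O_j}(\mu)}d.
  \end{align*}
  For each $u$, the entropy grows by at most $\ln n$ over all steps.
  The Cauchy--Schwarz inequality gives
  \begin{equation}
    \frac1{nL}\sum_{u,j}\frac{\TV_{O_j}(\mu_{j-1}^u)}d
    \le\sqrt{\frac{2\ln n}L}\le\frac\phi{400}.
    \label{eq:entropy}
  \end{equation}
  On the other hand, $\sum_u\mu_{j-1}^u(v)=1$ for every $v$, so
  \begin{equation*}
    \sum_u\TV_{F_j}(\mu_{j-1}^u)\le2\abs{F_j}.
  \end{equation*}
  By Lemma~\ref{lem:cut} and because the phase is clear, the left-hand side of~\eqref{eq:entropy} is at least
  \begin{equation*}
    \frac\phi2\Delta_L-\frac2{dnL}\sum_j\abs{F_j}
    \ge\frac\phi2\Delta_L-\frac\phi{400}.
  \end{equation*}
  We conclude that $\Delta_L\le1/100$.

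  \emph{Absorption.}
  The chain never crosses an edge to a corrupted node, but the real mass can be lost there.
  For an honest node $v$, let $\beta_j(v)$ be its number of corrupted neighbors in step $j$, where corruptions are counted just before the coins.
  Set $\beta_j(v)=0$ for corrupted $v$.
  Obtain $Q_j$ from $P_j$ by subtracting $\beta_j(v)/(2d)$ from each diagonal entry.
  These entries remain at least $1/2$, so for all $v,w$,
  \begin{equation}
    Q_j(v,w)\ge\frac{P_j(v,w)}{1+\beta_j(v)/d}\ge e^{-\beta_j(v)/d}P_j(v,w).
    \label{eq:comparison}
  \end{equation}
  Suppose that the phase is not interrupted, and let $y^j$ be the vector of honest masses after step $j$.
  Accepted values are nonnegative, so on the honest nodes,
  \begin{equation*}
    y^j\ge(1-\gamma)Q_jy^{j-1}-(\theta/L)\one.
  \end{equation*}
  The matrices $Q_j$ are symmetric and nonnegative, with row sums at most one.
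  Let $Z\coloneqq\sum_{j=1}^L\beta_j(X_{j-1})/d$.
  We iterate the last inequality and apply~\eqref{eq:comparison} along each path.
  If $u$ and $v$ are honest and $y_u^0=1$, this yields
  \begin{equation}
    y_v^L\ge(1-\gamma)^L\,\E\bigl[e^{-Z}\one\{X_L=v\}\bigm|X_0=u\bigr]-\theta.
    \label{eq:paths}
  \end{equation}

  \emph{Counting pairs.}
  Each $X_j$ is uniform and $\sum_v\beta_j(v)\le dt$, so $\E Z\le\eps L$.
  Define
  \begin{equation*}
    \nu(u,v)\coloneqq\Pr[X_0=u,\ X_L=v,\ Z\le100\eps L].
  \end{equation*}
  Markov's inequality and the bound on $\Delta_L$ give
  \begin{equation*}
    \sum_{u,v}\abs{\nu(u,v)-n^{-2}}\le\frac1{100}+\Delta_L\le\frac1{50}.
  \end{equation*}
  Call $(u,v)$ \emph{good} if both nodes are honest and $\nu(u,v)\ge1/(2n^2)$.
  The fraction of pairs that are not good is at most $1/25+2\eps\le1/20$.
  Hence, at least $n/2$ nodes $u$ form a good pair with at least $9n/10$ nodes $v$.
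  These nodes $u$ are determined before the coins.

  Finally, $(1-\gamma)^Le^{-100\eps L}\ge e^{-3\gamma L}\ge1/A$.
  For a good pair with $y_u^0=1$, inequality~\eqref{eq:paths} gives $y_v^L\ge1/(2An)-\theta=\theta$.
\end{IEEEproof}

\subsection{The local algorithm}

Algorithm~\ref{alg:main} combines the two procedures.
A node rounds at $1/3$ if it hears the alarm, and at $2/3$ otherwise.
When zeros are in the majority, a quiet phase settles the network on zero.
When ones are in the majority, a true alarm settles it on one.

\begin{algorithm}[t]
  \caption{Agreement at node $v$}\label{alg:main}
  \begin{algorithmic}[1]
    \Require Input bit $s_v$, parameters $n,t,d,\phi,D$
    \For{$k=1,\ldots,K$}
    \State $x_v\gets\textsc{Average}_{10^{-6}}(s_v)$
    \If{\textsc{Alarm} returns true}
    \State $s_v\gets\one\{x_v\ge1/3\}$
    \Else
    \State $s_v\gets\one\{x_v\ge2/3\}$
    \EndIf
    \EndFor
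    \State $x_v\gets\textsc{Average}_{\eps/\phi}(s_v)$
    \State Output $\one\{x_v\ge1/2\}$
  \end{algorithmic}
\end{algorithm}

\begin{lemma}[Effect of one phase]\label{lem:phase}
  Let $p$ and $p'$ be the fractions of nodes of $H$ with bit $1$ before and after a phase.
  \begin{enumerate}
    \item If $p\le1/4$, then $p'\le1/4$. If $p\ge3/4$, then $p'\ge3/4$.
    \item If $p\le3/5$ and the phase is not noisy, then $p'\le1/4$.
    \item If $p\ge2/5$ and at least $4m/5$ nodes of $H$ hear the alarm, then $p'\ge3/4$.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  By Lemma~\ref{lem:average}, all but $m/50$ nodes of $H$ have $\abs{x_v-p}\le1/20$.
  In the first case, these estimates are all below $1/3$ or all above $2/3$, so the alarm does not affect their rounding.
  In the second case, they are below $2/3$, so $p'\le1/5+1/50$.
  In the third case, they are above $1/3$, so $p'\ge4/5-1/50$.
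\end{IEEEproof}

\begin{theorem}[Agreement with linearly many faults]\label{thm:main}
  Let $1\le t\le10^{-6}\phi n$, and let Assumptions~\ref{ass:expansion} and~\ref{ass:adversary} hold with $L=O(\phi^{-2}\log n)$ as in~\eqref{eq:parameters}.
  With probability at least $1-n^{-100}$, Algorithm~\ref{alg:main} reaches agreement with loss $16000\,t/\phi$.
  In every execution in which at least three quarters of $H$ have the same input, it reaches agreement on that input with the same loss.
  It uses messages of $O(\log(An))$ bits and
  \begin{equation*}
    O\!\left(\frac{A\,tD\log^2n}{\phi^5}+\frac{n\log n}{\phi t}\right)
  \end{equation*}
  rounds, where $A\le2n^{Ct/(\phi^3n)}$ for an absolute constant $C$.
\end{theorem}
\begin{IEEEproof}
  Call the network \emph{settled} on a bit if at least three quarters of $H$ hold that bit.
  By the first part of Lemma~\ref{lem:phase}, it then stays settled on the same bit.
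  If it is settled after phase $K$, Lemma~\ref{lem:average} with $\alpha=\eps/\phi$ shows that all but $16000\,t/\phi$ nodes of $H$ output this bit.
  This proves the claim about the inputs.
  It remains to bound the probability that the network never settles.

  The set $H$ may depend on future coins, so we work with events that do not refer to it.
  Call a phase \emph{high} if, just before its coins, at least $n/2$ nodes are honest and hold bit $1$.
  A high phase has $p\ge(n/2-t)/m\ge2/5$, and any other phase has $p\le n/(2m)\le3/5$.
  Call a phase \emph{exposed} if it is high and clear.
  This is determined before the coins.
  Call an exposed phase a \emph{hit} if the coin of some node in the set from Lemma~\ref{lem:spreading} comes up $1$.

  Suppose that the network never settles and that $H$ releases at most $2qK$ alarms.
  By the second part of Lemma~\ref{lem:phase}, every phase is high or noisy.
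  Lemma~\ref{lem:accounting} then shows that at least $K/2$ phases are exposed.
  In a hit that is not interrupted, at least $9n/10-t\ge4m/5$ nodes of $H$ hear the alarm, and the network settles by the third part of Lemma~\ref{lem:phase}.
  Every hit must therefore contain a new corruption, so there are at most $t$ hits.

  Given the past, an exposed phase is a hit with probability at least $1-(1-q/n)^{n/2}\ge q/4$.
  Let $N_k$ and $M_k$ count the exposed phases and the hits among the first $k$ phases.
  Since $1-q/8\le e^{-q/8}$, the sequence $2^{-M_k}e^{qN_k/8}$ is a supermartingale that starts at one.
  By Markov's inequality,
  \begin{equation*}
    \Pr[N_K\ge K/2\text{ and }M_K\le t]\le2^te^{-qK/16}.
  \end{equation*}
  Now give every node a coin in every phase, whether or not it is corrupted.
  The number of releases by $H$ is at most the number of these coins that come up $1$, which is binomial with mean $qK$.
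  By the Chernoff bound, it exceeds $2qK$ with probability at most $e^{-qK/3}$.
  Since $qK\ge3\gamma nDL\ge38400\,tL$, the two failure probabilities sum to less than $n^{-100}$.

  For the cost, each phase takes $O(L)$ rounds, $K=O(AtDL/\phi)$, and the last averaging takes $O(n\log n/(\phi t))$ rounds.
  An alarm message is a multiple of $1/(4AnL)$ in $[0,1]$, and $L$ is polynomial in $n$ by~\eqref{eq:tolerance}.
  Finally, $3\gamma L=O(\eps\phi^{-3}\ln n)$ gives the bound on $A$.
\end{IEEEproof}

A true alarm may reach the honest nodes with only about a $1/A$ fraction of its mass, so a node cannot distinguish it from a forged one.
The proof never requires this distinction.
Making true alarms $A$ times rarer lowers the rate $\rho$ by the same factor, and with it the number of forgeries.
In this way, the absorption of random walks increases the running time and leaves the tolerance intact.

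\section{Bounded-degree expanders as a concrete instance}\label{sec:instance}

Earlier work treats $d$ and $\phi$ as constants.
Then $A=O(n^{O(t/n)})$, which is bounded for $t=O(n/\log n)$ and polynomial for all $t$.

\begin{corollary}[Dynamic expanders]\label{cor:expanders}
  Fix $d$ and $\phi$.
  For every $t$ satisfying~\eqref{eq:tolerance}, agreement with loss $O(t)$ can be reached with high probability against an adversary with topology delay $\Theta(\log n)$, using $O(\log n)$-bit messages, polynomially many rounds, and polynomial local computation.
  Moreover:
  \begin{enumerate}
    \item For every $\zeta>0$, there is $c>0$ such that $O(n^{2+\zeta})$ rounds suffice for $t\le cn$.
    \item If $t=O(n/\log n)$, then $O(tn\log^2n)$ rounds suffice.
    \item On a static graph, these bounds improve to $O(n^{1+\zeta})$ and $O(n\log n)$, and the nodes need no identifiers.
  \end{enumerate}
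\end{corollary}
\begin{IEEEproof}
  Apply Theorem~\ref{thm:main} with $D=n$.
  For the first item, choose $c\le10^{-6}\phi$ such that $Cc/\phi^3\le\zeta/2$.
  For the second, use $A=O(1)$.
  On a static graph, take $D=d$ and index the balances by ports.
  In all cases, a node performs $O(d)$ arithmetic operations and table lookups per round.
\end{IEEEproof}

Table~\ref{tab:comparison} compares these bounds with the earlier protocols for expanders of unknown topology.

\begin{table}[t]
  \centering
  \caption{Almost-everywhere agreement on bounded-degree expanders that the nodes do not know.
    The constant $c$ depends on $\zeta$ and $\phi$.}\label{tab:comparison}
  \footnotesize
  \begin{tabular}{@{}llll@{}}
    \toprule
    Protocol                      & Topology & Faults               & Rounds              \\
    \midrule
    \cite{adp}                    & Static   & $o(n/\log^2n)$       & $\widetilde O(n)$   \\
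    \cite{adp}                    & Static   & $o(n/\log n)$        & $\widetilde O(n^2)$ \\
    \cite{apr}                    & Dynamic  & $\sqrt n/\polylog n$ & $O(\log^3n)$        \\
    Corollary~\ref{cor:expanders} & Dynamic  & $O(n/\log n)$        & $O(n^2\log n)$      \\
    Corollary~\ref{cor:expanders} & Dynamic  & $cn$                 & $O(n^{2+\zeta})$    \\
    \bottomrule
  \end{tabular}
\end{table}

\section{Why deterministic protocols and narrow cuts fail}\label{sec:counterexamples}

Our protocol tosses coins, and its guarantees weaken as $\phi$ decreases.
We now show that neither feature can be removed.
Both counterexamples use the standard fact that there is a constant $h\in(0,1]$ such that, for every $k$, some graph on $k$ nodes has maximum degree at most $3$ and at least $h\min\{\abs U,k-\abs U\}$ edges leaving each set $U$~\cite{hlw}.
We call such a graph a \emph{base expander}.
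The proofs are in Appendix~\ref{app:counterexamples}.

\subsection{Deterministic protocols}

\begin{proposition}[Randomization is necessary]\label{prop:deterministic}
  Let $d=6$, $\phi=h/6$, $t=36$, $D=n$, and $n\ge100$.
  No deterministic protocol with a bounded number of rounds always reaches agreement with loss $n/4$.
  This holds even if the graphs are fixed in advance and the corrupted nodes never send a message.
\end{proposition}

By moving the corrupted nodes around, the adversary can cut off any few honest nodes from any round onward.
A changing graph thus behaves like an asynchronous scheduler, and the bivalence argument of~\cite{flp,sw} applies.
This separates dynamic from static expanders, where a deterministic protocol can tolerate linearly many faults~\cite{upfal}.

\subsection{Narrow cuts}

\begin{proposition}[The dependence on conductance is optimal]\label{prop:cut}
  Let $1\le t\le s\le n/3$ be integers.
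  There is a static graph satisfying Assumption~\ref{ass:expansion} with $d=4$ and $\phi=ht/(8s)$ on which no protocol guarantees, with probability greater than $2/3$, agreement with loss less than
  \begin{equation*}
    \frac s2=\frac{ht}{16\phi}.
  \end{equation*}
\end{proposition}

The corrupted nodes occupy a cut and show different executions to its two sides, as in the connectivity bound of Dolev~\cite{dolev}.
The loss in Theorem~\ref{thm:main} therefore has the right order.
With $s=\lfloor n/3\rfloor$, already $O(\phi n)$ faults force a loss of about $n/6$, so the tolerance has the right order as well.

\section{Extension to outages and transient nodes}\label{sec:extensions}

We can give the adversary two more powers without changing the protocol.
First, when it fixes $\cG_r$, it may also delete up to $dt$ of its edges.
For example, it can disconnect a different set of $t$ honest nodes in each round.
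Second, a corrupted node may present any identifier that does not belong to an honest node, and it may change this identifier in every round.

\begin{corollary}[Outages and changing identities]\label{cor:outages}
  Theorem~\ref{thm:main} holds against this adversary.
  The parameter $D$ only needs to bound the number of distinct neighbors in $H$ of each node of $H$.
\end{corollary}
\begin{IEEEproof}
  In Lemma~\ref{lem:average}, move the deleted edges from $E'$ to $F$.
  The term $dt$ in~\eqref{eq:honest-tv} becomes $2dt$, and $4\eta t/m$ becomes $6\eta t/m$.
  This is still at most $7\eta\eps$, so~\eqref{eq:variance} holds.
  In Definition~\ref{def:phases}, declare the deleted edges blocked.
  This adds at most $dtKL$ to the left-hand side of~\eqref{eq:blocked}, which remains valid because $\gamma\le1/2$.
  The proof of Lemma~\ref{lem:spreading} is unchanged.

  For the identifiers, Lemma~\ref{lem:accounting} bounds the values accepted from $B$ by $\rho$ times the number of messages from $B$.
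  Since new accounts are empty, this bound does not depend on how many identifiers $B$ uses.
  The parameter $D$ is used only to count the accounts inside $H$, and we may take $D\ge1$.
\end{IEEEproof}

In particular, up to $t$ nodes may leave and be replaced in every round, provided that $n-t$ honest nodes stay throughout.
We simply regard the other positions as corrupted.

\section{Conclusion}\label{sec:conclusion}

We have shown that almost-everywhere agreement can be reached in polynomial time on expanders that change in every round, even when a constant fraction of the nodes is Byzantine.
Cut domination controls both the sign corrections that count the votes and the diffusion that breaks ties, and it gives the optimal dependence of the tolerance and the loss on the conductance.
Three questions remain open.
We do not know whether the topology delay can be removed, whether linear tolerance is possible when the entire population is gradually replaced, or whether the factor $n^{O(t/n)}$ in the running time is necessary.

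\appendices

\section{Counterexample proofs}\label{app:counterexamples}

\subsection{Deterministic protocols}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:deterministic}]
  Suppose that such a protocol exists, and fix a set $B$ of $36$ silent nodes.
  Let $\mathcal F$ be the family of graphs on $V$ that have maximum degree at most $6$ and contain a spanning base expander.
  All of them satisfy Assumption~\ref{ass:expansion}.
  Any two are connected within $\mathcal F$ by changes of one edge at a time: reduce the first to a base expander, add a base expander of the second, delete the remaining edges of the first, and complete the second.

  A \emph{configuration} consists of the round number and the states of the honest nodes.
  The \emph{outcome} of an execution is the unique bit that all but $n/4$ honest nodes output.
  A configuration is \emph{bivalent} if both outcomes can be reached from it with graphs in $\mathcal F$.

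  Consider two reachable configurations of the same round that differ only on a set $S$ of at most $12$ nodes.
  Label a base expander so that all neighbors of $S$ lie in $S\cup B$, which is possible because $\abs B=36$.
  Use this graph in all remaining rounds.
  The two executions then have the same outputs outside $S$.
  Since $n-36>n/4+n/4+12$, they have the same outcome.
  Thus, two such configurations have a common reachable outcome.

  Now change the honest inputs from all zeros to all ones, one node at a time.
  The first configuration has only outcome $0$, the last has only outcome $1$, and consecutive ones have a common outcome.
  One of them is therefore bivalent.

  Next, take a bivalent configuration and consider its successors under the graphs in $\mathcal F$.
  Changing one edge affects only its endpoints and their neighbors, which are at most $12$ nodes.
  If no successor were bivalent, the connectivity of $\mathcal F$ would force all successors to have the same single outcome, a contradiction.
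  By induction, some sequence of graphs keeps the configuration bivalent after the last round, which is impossible.
  The protocol is deterministic, so every sequence used here can be fixed in advance.
\end{IEEEproof}

\subsection{Narrow cuts}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cut}]
  Partition $V$ into $U$ and $W$ with $\abs U=s$.
  Place a base expander on each part, and join the parts by a matching of $t$ edges.
  The maximum degree is at most $4$.

  To check the expansion, fix $S\subseteq V$.
  Let $a$ be the smallest size of a symmetric difference between $S$ and one of $\varnothing,U,W,V$.
  The base expanders contribute at least $ha$ edges to the cut of $S$.
  If the nearest set is $\varnothing$ or $V$, then $\min\{\abs S,n-\abs S\}\le a$, and $h\ge4\phi$ gives the required bound.
  Otherwise, $\min\{\abs S,n-\abs S\}\le s+a$, and at least $t-a$ matching edges also cross the cut.
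  The cut then has at least
  \begin{equation*}
    h\max\{a,t\}\ge\frac h2(a+t)\ge\frac{ht}{2s}(s+a)=4\phi(s+a)
  \end{equation*}
  edges, as required.

  Suppose that a protocol has loss less than $s/2$ with probability greater than $2/3$.
  Corrupt the set $B$ of matching endpoints in $W$.
  Give input $0$ to $U$ and input $1$ to $W\setminus B$, which has at least $s$ nodes.
  Toward $U$, the adversary simulates a fault-free execution with all inputs $0$.
  Toward $W\setminus B$, it simulates a fault-free execution with all inputs $1$.
  With probability greater than $2/3$, more than $s/2$ nodes of $U$ output $0$.
  The same holds for $W\setminus B$ and output $1$.
  Both events occur with probability greater than $1/3$, and then the loss exceeds $s/2$, a contradiction.
\end{IEEEproof}

\end{document}
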